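# Approximating Social Welfare in Score-Based Social Distance Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a score-based social distance game, a scoring vector specifies how much an agent values a coalition partner at each distance. Welfare can be maximized exactly on tree-like networks. We study how well it can be approximated on arbitrary networks.

Fix a scoring vector, closed or open, that rewards neighbors and penalizes or forbids sufficiently distant partners. Let $p$ be the last distance with a positive score, and $z$ the last with a non-negative score. We prove that, unless NP = RP, the best polynomial-time approximation ratio for $n$ agents is $n^{\Theta(p/z)}$. For vectors with at most one zero entry, the optimal exponent is exactly $1$ if $p=1$, exactly $1/2$ if $p$ is even, and exactly $2/3$ if $p=3$, whatever the numerical scores are. For such vectors with odd $p\ge5$, we place it between $1/2+1/(2p)$ and $2/3$.

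## 1 Introduction

Social distance games model agents who prefer coalition partners that are close to them in a social network. Brânzei and Larson [5] introduced them with one normalized utility function, for which a partition into stars achieves half of the optimal welfare. Flammini et al. [9] allowed general scoring vectors.

Ganian, Hamm, Knop, Roy, Schierreich and Suchý [11] proposed the non-normalized model studied here, in which distant partners can be unwelcome or unacceptable. They gave exact algorithms for networks of bounded treewidth and proved NP-hardness for one-entry vectors. This leaves open what can be computed when the network is not tree-like, and how the answer depends on the vector. One might hope, for instance, that a mild penalty for strangers is easier to handle than a veto.

**Our Contribution.** We show that every non-trivial scoring vector forces a polynomial loss, unless NP = RP, and we determine the exponent of that loss up to an absolute constant factor.

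The results are sharper for vectors with at most one zero entry, a class that contains all strictly decreasing vectors. Here $p$ is the number of positive entries and $\varepsilon>0$ is arbitrary.

| $p$ | Achievable ratio | Not achievable unless NP = RP |
|---|---|---|
| $1$ | $O(n)$ | $n^{1-\varepsilon}$ |
| even | $O(n^{1/2}\log n)$ | $n^{1/2-\varepsilon}$ |
| $3$ | $O(n^{2/3}\log n)$ | $n^{2/3-\varepsilon}$ |
| odd, at least $5$ | $O(n^{2/3}\log n)$ | $n^{1/2+1/(2p)-\varepsilon}$ |

Among the examples in [11], the vectors $(1,0,-1)$ and $(1,-3)$ thus have exponent $1$, while $(1,1,-1,-1,-1,-1)$ has exponent $1/2$. The size of the penalty is irrelevant: a score of $-1$ beyond distance two gives the same exponent as a veto, even if closer partners are worth a million each.

Finite penalties are the main difficulty, because a good coalition may then contain many distant pairs. We tune a random network so that its grand coalition falls just short of breaking even. We then add *brokers*, who have negative utility but shorten distances between others, like the agent in [11, Lemma 2]. Selecting brokers who cover the deficit is NP-hard. If no selection works, all large coalitions have negative welfare, and the optimum drops by a polynomial factor.

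The closest earlier results concern cliques and clubs. Hardness within $n^{1-\varepsilon}$ is known for the closed vector $(1)$, which corresponds to edge clique partition [8] and enemy aversion [10]. It is also known for additively separable games with values in $\{-1,0,1\}$ [6]. In those problems the value of a pair does not depend on who else is in the coalition.

For finding one largest subgraph of diameter $d\ge2$, Asahiro, Miyano and Samizo [2] showed that a largest ball has ratio $O(n^{1/2})$ for even $d$ and $O(n^{2/3})$ for odd $d$. They also proved hardness within $n^{1/2-\varepsilon}$. Our main algorithm extends their use of balls to partitions. A ratio of $O(n^{1/2})$ for odd $d$ is stated in [1]. We do not use it, and the instances of Lemma 7 contradict it unless NP = RP.

## 2 Preliminaries

**Social Distance Games.** A *network* is a simple graph $G=(V,E)$ on $n$ agents. A *scoring vector* is a fixed non-increasing integer vector $s=(s_1,\dots,s_\delta)$. We put $s(d)=s_d$ for $d\le\delta$. For finite $d>\delta$, we put $s(d)=-\infty$ if $s$ is *closed* and $s(d)=s_\delta$ if $s$ is *open*. Disconnected pairs score $-\infty$. The welfare of a coalition $C\subseteq V$ is
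$$\mathrm{SW}(C)=\sum_{u\in C}\ \sum_{v\in C\setminus\{u\}} s(\operatorname{dist}_{G[C]}(u,v)).$$
An *outcome* is a partition of $V$ into coalitions, and $\mathrm{OPT}$ is the largest total welfare of an outcome.

We call $s$ *non-trivial* if $s_1>0$ and $s(d)<0$ for some finite $d$. Otherwise the singletons or the connected components form an optimal outcome. For non-trivial $s$, let
$$p=\max\{d:s(d)>0\},\qquad z=\max\{d:s(d)\ge0\}.$$
The vector has $z-p$ zero entries. It is a *veto vector* if $s(z+1)=-\infty$, and a *penalty vector* otherwise. We write $a=s(p)$ and, for penalty vectors, $b=-s(z+1)$.

Let $P_\ell(C)$ count the ordered pairs of distinct agents within distance $\ell$ in $G[C]$. Then $\mathrm{SW}(C)\le s_1P_p(C)$ and $\mathrm{OPT}\le s_1P_p(V)$. We write $e(X,Y)$ for the number of adjacent pairs in $X\times Y$. Hidden constants may depend on $s$, and "whp" means with probability $1-o(1)$.

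**Hardness of Approximation.** We call $s$ *$\alpha$-hard* if, for every $\varepsilon>0$, an NP-hard promise problem has a randomized polynomial-time reduction producing a network and a number $B$ such that whp:

- $\mathrm{OPT}\ge B$ for Yes-instances;
- $\mathrm{OPT}<B/n^{\alpha-\varepsilon}$ for No-instances.

In that case no randomized polynomial-time algorithm has ratio $n^{\alpha-\varepsilon}$ unless NP ⊆ BPP, which is equivalent to NP = RP.

**Proposition 1.** *The following tasks are NP-hard, where $H$ is a graph on $m$ vertices.*

(a) *For any fixed $\eta\in(0,1/2)$, distinguishing clique number $\omega\ge m^{1-\eta}$ from $\omega\le m^\eta$* [13, 16].

(b) *For some fixed $\zeta>0$, given a cubic $H$ and $k\in[0,m]$, distinguishing independence number at least $k+\zeta m$ from at most $k-\zeta m$* [7].

(c) *Vertex Cover on cubic graphs, and satisfiability of CNF formulas in which each clause is entirely positive or entirely negative* [12].

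**Probabilistic Tools.** Besides the Chernoff and Hoeffding bounds, we use the following.

**Proposition 2.** *Let each of finitely many links be present independently at random.*

(a) (Harris, Janson; see [14].) *Fix a family of sets of links. Let $\mu$ be the expected number of fully present sets, and $\Delta$ the expected number of ordered pairs of distinct, intersecting, fully present sets. The probability that no set is fully present is at most $\exp(-\mu^2/(\mu+\Delta))$. It equals $e^{-\mu}+o(1)$ if $\mu=O(1)$, $\Delta=o(1)$, and each set is present with probability $o(1)$.*

(b) (See [15].) *If changing one link changes a function $f$ by at most $c$, and the expected number of links is $\nu$, then*
$$\Pr[\,|f-\mathbb Ef|\ge t\,]\le2\exp\!\big(-t^2/(2c^2\nu+2ct/3)\big).$$

## 3 Structural Properties of Outcomes

A random network on $N$ agents reaches diameter $L$ when its degrees are roughly $N^{1/L}$ [4]. We show that near this threshold only very large coalitions can do much better than balls. We then show that prescribed pairs of agents can be kept apart in such a network.

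In this section and in Lemmas 6 and 7, set
$$(h,L)=(1,z)\ \text{ if } z=p,\qquad (h,L)=(2,z-1)\ \text{ if } z>p,$$
and assume $L\ge2$. Note that $p\le L$, with equality when $s$ has at most one zero.

Our networks have $h$ *sides*, indexed modulo $h$, and edges join side $i$ to side $i+1$. This is no restriction for $h=1$ and means bipartiteness for $h=2$. An ordered pair of agents, possibly equal, is *critical* if their sides differ by $L$ modulo $h$. Let $Q(C)$ count the critical pairs in $C$.

A critical pair at distance more than $L$ has distance at least $L+h=z+1$, so it scores at most $-1$. Hence
$$\mathrm{SW}(C)\le(s_1+1)P_L(C)+|C|-Q(C).\tag{1}$$

For $D\ge 1$ and $K\ge\log N$, call a network *$(N,D,K)$-sparse* if it has $O(N)$ agents, has maximum degree $O(D)$, and satisfies
$$e(X,Y)=O\big(\tfrac DN|X||Y|+K(|X|+|Y|)\big)\quad\text{for all }X,Y\subseteq V.\tag{2}$$
If $D\ge N^{\Omega(1)}$, a graph on $O(N)$ vertices with independent edges of probability at most $D/N$ is whp $(N,D,\log N)$-sparse. This follows by a union bound from the Chernoff estimate $\Pr[Z\ge t]\le2^{-t}$ for $t\ge6\,\mathbb EZ$. We write
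$$\lambda=\frac{D^L}{N},\qquad \sigma(C)=\frac{Q(C)}{|C|\,N}.$$

**Lemma 3.** *There is a constant $\rho>0$, depending only on $s$ and the constants in the definition of sparsity, with the following property. In an $(N,D,K)$-sparse network with $\lambda=\Omega(1)$, every coalition with $\lambda\sigma(C)\le\rho$ satisfies*
$$\mathrm{SW}(C)\le|C|\,D^{\lfloor p/2\rfloor}(\lambda K)^{O(1)}.$$

*Proof.* Write $\sigma=\sigma(C)$, which is $O(1)$. If $h=1$ or $L$ is even, then $Q(C)\ge|C|^2/2$, so $|C|\le2\sigma N$. Otherwise $Q(C)=2|C_0||C_1|$, where $C_0,C_1$ are the sides of $C$, so $\min_i|C_i|\le\sigma N$.

In both cases (2) shows that each $X\subseteq C$ spans $O((\sigma D+K)|X|)$ edges. Thus $G[C]$ has an orientation with out-degrees at most $d=O(\sigma D+K)$. From one of its two ends, a path of length $\ell$ follows this orientation in at least $\lceil\ell/2\rceil$ steps. Therefore
$$P_\ell(C)=O\big(|C|\,d^{\lceil\ell/2\rceil}D^{\lfloor\ell/2\rfloor}\big)\qquad(\ell\le L).\tag{3}$$

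We claim that
$$P_L(C)\le O(|C|\sigma^2D^L)+|C|D^{\lfloor L/2\rfloor}K^{O(1)}.\tag{4}$$
For $L\ge3$ this follows from (3). For $L=2$, let $X$ consist of the agents whose degree in $G[C]$ exceeds $\theta$, a sufficiently large constant multiple of $\sigma D+K$. By (2),
$$e(X,C)\le\theta|X|/2+O(K|C|)\le e(X,C)/2+O(K|C|).$$
Hence $P_2(C)\le\sum_{v\in C}\deg_C(v)^2\le|C|\theta^2+O(DK|C|)$, which gives (4).

The first term of (4) is $O(\lambda\sigma Q(C))$. Suppose $\mathrm{SW}(C)>0$. For small $\rho$, inequalities (1) and (4) give $Q(C)\le|C|D^{\lfloor L/2\rfloor}K^{O(1)}$. Since $\lfloor L/2\rfloor+1\le L$, we get $\sigma D\le\lambda K^{O(1)}$. Now apply (3) with $\ell=p$. ∎

**Lemma 4.** *Let $1\le1/\beta\le M\le N^{\eta_0}$, where $\eta_0>0$ is a small constant depending on $L$. Let $F$ be a network with $N$ agents on each side, in which some unordered critical pairs are declared forbidden. Suppose each agent has at most $M$ neighbors and lies in at most $M$ forbidden pairs. In randomized polynomial time one can add edges to $F$ to obtain a network $G$ such that:*

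(a) *every path of length at most $L$ joining a forbidden pair lies in $F$;*

(b) *whp $G$ is $(N,D,M\log N)$-sparse, where $1\le\lambda=O(\beta^{1-L}\log^{2L}N)$;*

(c) *for each fixed set $S$ with at least $\beta N$ agents on each side, whp all non-forbidden critical pairs of $S$ are within distance $L$ in $G[S]$.*

*Proof.* Put $N'=\lfloor\beta N/(2L)\rfloor$, $q=(N')^{-(L-1)/L}$, $T=\lceil\log^2N\rceil$ and $D=TqN$.

We perform $T$ rounds. In each round, every pair on consecutive sides is proposed independently with probability $q$. Let $G^+$ be the current network together with the proposals. Discard each new edge that lies on a path of length at most $L$ in $G^+$ joining a forbidden pair, and keep the others.

This preserves (a). Statement (b) holds because $G$ is contained in the union of $F$ and a random graph of edge probability at most $D/N$. With probability $1-N^{-\omega(1)}$, all degrees stay below $3D$.

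For (c), fix a non-forbidden critical pair $u\ne v$ in $S$ and a round that starts with degrees below $3D$. Choose disjoint sets $W_1,\dots,W_{L-1}\subseteq S\setminus\{u,v\}$ of size $N'$, with $W_j$ on the $j$-th side after that of $u$. Consider the paths $u,w_1,\dots,w_{L-1},v$ with $w_j\in W_j$. Let $Z$ count those that are fully proposed, and let $Z'$ count those that in addition lose no edge.

We have $\mathbb EZ=1$. Two of the paths that share $j<L$ edges share at least $j$ inner vertices. Since $N'q\ge1$, this gives $\mathbb EZ^2=O(1)$. Moreover, $\mathbb EZ'$ is the probability that a uniformly random such path $P$, added to an independent set of proposals, loses no edge. Whp the graph $G^+$ formed from those proposals has degrees below $4D$.

Suppose an edge of $P$ lies on a path of length at most $L$ joining a forbidden pair. Close that path into a cycle, using the forbidden pair as a virtual edge. The cycle does not contain all of $P$, since $\{u,v\}$ is not forbidden. Thus some maximal stretch of edges of $P$ on the cycle ends at an inner vertex $w_j$. From there the cycle reaches another vertex of $P$ using at most $L-1$ edges of $G^+$ and at most one virtual edge.

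Only $O(MD^{L-1})$ vertices can be reached in this way from a given vertex. So this event has probability
$$O(MD^{L-1}/N')=O(M\lambda/(\beta D))=o(1)$$
for small $\eta_0$. Consequently $\Pr[Z'>0]\ge(\mathbb EZ')^2/\mathbb EZ^2=\Omega(1)$. All rounds fail with probability $N^{-\omega(1)}$, and a union bound over the pairs proves (c). ∎

## 4 Computing Approximately Optimal Outcomes

We can now state the main result.

**Theorem 5.** *Let $s$ be a fixed non-trivial scoring vector, closed or open.*

1. *If $s$ has at most one zero entry, then it is $\lceil p/2\rceil/p$-hard.*
2. *Welfare can be approximated in deterministic polynomial time within $O(n)$ if $p=1$, within $O(n^{1/2}\log n)$ if $p$ is even, and within $O(n^{2/3}\log n)$ if $p\ge3$ is odd.*
3. *With any number of zero entries, $s$ is $p/(18z)$-hard, and welfare can be approximated in deterministic polynomial time within $O(n^{6p/z})$.*

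### 4.1 Intractability

We begin with the broker construction.

**Lemma 6.** *Every penalty vector with $p\ge2$ and $z\le p+1$ is $\lceil p/2\rceil/p$-hard.*

*Proof.* Here $L=p$. Define the increasing concave function
$$\varphi(\mu)=a(1-e^{-\mu})-be^{-\mu},$$
and let $\lambda_0>0$ be its root. By the intermediate value theorem, there is $x\in(0,1/3)$ such that
$$-2\varphi(3x\lambda_0)=8A,\qquad\text{where } A=(L-1)\lambda_0\varphi'(\lambda_0)x^2.\tag{5}$$

*Construction.* Take $(H,k)$ from Proposition 1(b). Let $\gamma>0$ be a small constant with $1/\gamma$ an integer, and put
$$N=m/\gamma,\qquad\lambda=\lambda_0-\frac{Ak}{N\varphi'(\lambda_0)},\qquad D=(\lambda N)^{1/L}.$$
Then $\lambda_0-O(\gamma)\le\lambda\le\lambda_0$. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ below do not depend on $\gamma$.

Each side has $N$ agents called *residents*, and a copy of $V(H)$ whose members are agents called *brokers*. It also has a copy of $E(H)$, whose members are called *ports* and are not agents. Each broker owns the three ports incident with it. We sample the following links independently, to sufficient numerical precision.

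- Two residents on consecutive sides are linked with probability $D/N$.
- A port and a resident on the next side are linked with probability $xD/N$.

Linked residents are adjacent, and a broker is adjacent to all residents linked to its ports. There are no other edges. The graph of links is whp $(N,D,\log N)$-sparse. So is the network, since a broker owns three ports and a link produces at most two edges.

Let $\Psi(C)$ be the sum, over the critical pairs of distinct agents in $C$, of $a$ for pairs within distance $L$ in $G[C]$ and $-b$ for the others. Only $O(ND^{L-1})$ pairs are at distance less than $L$, and all other non-critical pairs score at most zero. Hence
$$\mathrm{SW}(C)\le\Psi(C)+o(N^2).\tag{6}$$

*The expected value of a coalition.* Fix a coalition $C$. On side $i$, let it have $t_iN$ residents and the broker set $Y_i$, which spans $e_i$ edges of $H$. Exactly $9|Y_i|-e_i$ ordered pairs of ports, equal ports included, have a common owner in $Y_i$. Put $y_i=|Y_i|/N$, $w_i=(9|Y_i|-e_i)/N$, and
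$$\tau_i=\prod_{j=1}^{L-1}t_{i+j},\qquad
\mu_i=\lambda\Big(\tau_i+x^2\sum_{j=1}^{L-1}w_{i+j}\prod_{1\le l<L,\ l\ne j}t_{i+l}\Big).$$

Consider the paths in $G[C]$ between two fixed agents on sides $i$ and $i+L$, at least one of them a resident. Such a path can use a link twice only in a segment broker–resident–broker, where one broker determines the other up to three choices. The expected number of paths of length $\ell$ with $j$ repeated links is therefore
$$O\big(N^{\ell-1-j}(D/N)^{\ell-j}\big)=O(D^{\ell-j}/N).$$
For $\ell\le L$, this is $o(1)$ unless $\ell=L$ and $j=0$.

Suppose both ends are residents. The remaining paths with two or more brokers have expected number $O(\gamma^2)$. Call the link set of a remaining path with at most one broker a *route*. The expected number of routes present is $\mu_i+o(1)$.

If a route shares $j$ links with a given route, where $1\le j<L$, then at least $j$ of its inner positions are determined up to $O(1)$ choices. Thus $\Delta=O(D^{L-1}/N)=o(1)$. By Proposition 2(a), the two residents are within distance $L$ with probability
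$$1-e^{-\mu_i}+O(\gamma^2)+o(1).$$
If one end is a broker, the same argument applied to paths without inner brokers gives $1-e^{-3x\lambda\tau_i}+O(\gamma)+o(1)$.

There are $O(\gamma N^2)$ broker–resident pairs and $O(\gamma^2N^2)$ broker–broker pairs. Hence, uniformly in $C$,
$$\frac{\mathbb E\Psi(C)}{N^2}=\sum_i\Big(t_it_{i+L}\,\varphi(\mu_i)+2y_it_{i+L}\,\varphi(3x\lambda\tau_i)\Big)+O(\gamma^2)+o(1).\tag{7}$$

*Concentration.* Consider the subsets of the present links in which each resident and each port has at most $2D$ links. Let $f_C$ be the maximum of $\Psi(C)$ over the networks given by these subsets. With probability $1-N^{-\omega(1)}$ the full link set qualifies, and then $f_C=\Psi(C)$ for all $C$.

Changing one link changes $f_C$ by $O(D^{L-1})=O(N/D)$, and the expected number of links is $O(ND)$. By Proposition 2(b), a deviation of $N^2D^{-1/3}$ has probability $\exp(-\Omega(ND^{1/3}))$. There are only $2^{O(N)}$ coalitions. So whp (7) holds for all of them with $\Psi(C)$ in place of its expectation.

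*Expansion.* Expanding (7) in $\lambda-\lambda_0$, $y_i$ and $w_i$, all of which are $O(\gamma)$, gives
$$\Psi(C)/N^2=\Phi_0(t)+\Phi_1(t)+O(\gamma^2)+o(1),\qquad\Phi_0(t)=\sum_it_it_{i+L}\varphi(\lambda_0\tau_i).$$
Here $\Phi_1$ is linear in those quantities, with coefficients that are smooth in $t\in[0,1]^h$. At the all-ones vector we have $\Phi_0(\mathbf 1)=0$ and, by (5),
$$\Phi_1(\mathbf 1)=\sum_i\Big(-\frac{Ak}N+Aw_i-8Ay_i\Big)=\frac AN\sum_i\big(|Y_i|-e_i-k\big).\tag{8}$$
The maximum of $|Y_i|-e_i$ is the independence number of $H$, since deleting one end of each spanned edge leaves an independent set.

*Yes-instances.* Let $C$ contain all residents and a maximum independent set of brokers on each side. For small $\gamma$, equation (8) gives $\Psi(C)\ge A\zeta\gamma N^2/2$.

Take two agents whose sides differ by $L+1$. Consider the paths of length $L+1$ between them through residents, using one fixed port at each broker end and different ports at the two ends. The count above gives $\mu=\Theta(D)$ and $\Delta=O(D)$. By Proposition 2(a), whp all such pairs are within distance $L+1$.

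For $h=1$, the coalition therefore has diameter at most $z+1$. For $h=2$, non-critical pairs are within distance $z$, so critical pairs are within distance $z+1$. In both cases $\mathrm{SW}(C)\ge\Psi(C)$.

*No-instances.* Consider a coalition with $\lambda\sigma(C)>\rho$, where $\rho$ comes from Lemma 3 and does not depend on $\gamma$. Since $Q(C)\le|C|^2$, we have $Q(C)\ge\sigma(C)^2N^2=\Omega(N^2)$. So for small $\gamma$, an index $i$ maximizing $t_it_{i+L}$ has $t_it_{i+L}=\Omega(1)$.

Put $\xi=1-\min_jt_j$. For this index $\tau_i\le1-\xi$. Indeed, if $h=1$ or $L\ge3$, then every side occurs in $\tau_i$. If $h=L=2$, then $\tau_i$ is the smaller of $t_0$ and $t_1$.

All terms of $\Phi_0$ are non-positive, so concavity of $\varphi$ gives $\Phi_0(t)\le-\Omega(\xi)$. Also,
$$\Phi_1(t)\le\Phi_1(\mathbf 1)+O(\gamma\xi)\le-A\zeta\gamma+O(\gamma\xi).$$
For small $\gamma$ we obtain $\Psi(C)\le-A\zeta\gamma N^2/2$, and so $\mathrm{SW}(C)<0$ by (6).

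Lemma 3 covers all other coalitions, so $\mathrm{OPT}\le ND^{\lfloor p/2\rfloor}\log^{O(1)}N$. For our fixed $\gamma$, the gap between the two cases is $n^{\lceil p/2\rceil/p}/\log^{O(1)}n$. ∎

For veto vectors, a single distant pair destroys a coalition. We use this to limit how many agents can be together.

**Lemma 7.** *Every veto vector with $L\ge2$ is $\lceil p/2\rceil/L$-hard.*

*Proof.* Take $H$ from Proposition 1(a) with $\eta=1/(2L)$. Let $k$ be a large constant power of $m$, and put $N=mk$. The agents are the triples $(v,c,i)$, where $v\in V(H)$, $c\in\{1,\dots,k\}$ is a *cell*, and $i$ is a side. We apply Lemma 4 with $\beta=m^{-\eta}$ and $M=m^4$. The network $F$ and the forbidden pairs will ensure that
$$\sigma(C)=O(\omega/m)\quad\text{whenever }\mathrm{SW}(C)>-\infty.\tag{9}$$

*Case 1: $h=1$ or $L$ is even.* Let $F$ be edgeless. Forbid $\{(v,c,i),(v',c,i)\}$ whenever $v\ne v'$ are non-adjacent in $H$. These pairs are critical, so by Lemma 4(a) their distance exceeds $z$. A coalition of finite welfare thus has at most $\omega k$ agents on each side, which proves (9).

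*Case 2: $h=2$ and $L\ge3$ is odd.* The *mate* of $u=(v,c,i)$ is $\bar u=(v,c,i+1)$. Sample a bipartite graph $R$ between the sides with edge probability $m^3/N$. Delete every edge that lies on a cycle of length at most $L+1$ when the cells are contracted, counting loops and parallel edges as cycles. The expected number of deleted edges is $m^{O(1)}$.

Before the deletion, whp any two sets of size at least $N/m$ on opposite sides are joined by at least $mN/2$ edges, by the Chernoff bound. So whp they are still joined by an edge afterwards.

Let $F$ consist of $R$ and the edges $u\bar u$. We forbid

- $\{\bar u,\bar w\}$ for each edge $uw$ of $R$;
- $\{(v,c,0),(v',c,1)\}$ for distinct non-adjacent $v,v'$.

The degree conditions of Lemma 4 hold whp. By Lemma 4(a) and the absence of short cycles, a path of length at most $L$ joining a pair of the first kind must use $uw$. No such path joins a pair of the second kind.

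Let $C$ have finite welfare and at least $N/m$ agents on side $1$. Then fewer than $N/m$ of its agents on side $0$ have their mate outside $C$. Otherwise some edge $uw$ of $R$ would have $\bar u,\bar w\in C$ and $u\notin C$. In each cell, the agents on side $0$ that are in $C$ together with their mates form a clique of $H$. Hence every coalition of finite welfare has a side with at most $(\omega+1)k$ agents, which proves (9).

*The gap.* In a No-instance, (9) gives $\lambda\sigma(C)\le m^{\eta L-1}\log^{O(1)}N=o(1)$. Lemma 3 yields $\mathrm{OPT}\le ND^{\lfloor p/2\rfloor}m^{O(1)}$.

In a Yes-instance, let $S$ consist of all agents whose first coordinate lies in a fixed maximum clique. Any forbidden pair in $S$ is of the first kind in Case 2, and is joined by the path $\bar u,u,w,\bar w$ inside $S$. With Lemma 4(c), whp all critical pairs of $S$ are within distance $L$. So $G[S]$ has diameter at most $z$ and contains no pair with a negative score.

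The degree bound gives $P_L(S)=O(D^{L-p}P_p(S))$. Therefore
$$\mathrm{SW}(S)\ge P_p(S)=\Omega(\beta^2N^2/D^{L-p})\ge ND^p/m^{O(1)}.$$
The gap is at least $N^{\lceil p/2\rceil/L}/m^{O(1)}$, and $N$ can be an arbitrarily large power of $m$. ∎

When $p=1$, a valuable pair has no intermediary, so different constructions are needed.

**Lemma 8.** *Every non-trivial vector with $p=z=1$ is $1$-hard.*

*Proof.* For veto vectors this is known [8, 10]. Coalitions must be cliques, so the graph of Proposition 1(a) has optimum $\Omega(m^{2-2\eta})$ or $O(m^{1+\eta})$.

For penalty vectors, take a Clique instance $(H,k)$. By adding universal vertices, we may assume that $k\ge3$ and that the number $\theta$ defined by
$$(a+b)\,\theta\Big(1-\frac1{k-1/2}\Big)=b$$
is at most $1$. Replace each vertex by a class of $N$ agents, where $N$ is a large power of $m$. Join agents of adjacent classes independently with probability $\theta$.

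Put $f(C)=(a+b)P_1(C)-b|C|^2$. Then $\mathrm{SW}(C)\le f(C)+b|C|$, with equality if $C$ has diameter at most two. By Hoeffding's inequality and a union bound, whp $|f(C)-\mathbb Ef(C)|\le|C|^2/(4k^2)$ for all $C$ with $|C|\ge k^4\log^2n$.

The classes of a $k$-clique form a coalition with $\mathbb Ef(C)\ge|C|^2/(2k^2)$ that whp has diameter two. So $\mathrm{OPT}=\Omega(N^2)$ in a Yes-instance.

If there is no $k$-clique, Turán's theorem gives $\mathbb Ef(C)\le-|C|^2/(2k^2)$ for all $C$. Coalitions of positive welfare then have fewer than $k^4\log^2n$ agents, so $\mathrm{OPT}=O(nk^4\log^2n)$. ∎

**Lemma 9.** *Every non-trivial vector with $p=1$ and $z=2$ is $1$-hard.*

*Proof.* We use a graph $F$ and a list $\mathcal U$ of subsets of $V(F)$, called *tests*. Put $K=|V(F)|+|\mathcal U|$. For $Y\subseteq V(F)$, a test $U$ *misses* $v\in Y$ if $v\notin U$ and $v$ has no neighbor in $U\cap Y$. Define
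$$g(Y,U)=a|U\cap Y|-c\cdot\#\{v\in Y:U\text{ misses }v\},\qquad g(Y)=\sum_{U\in\mathcal U}g(Y,U),$$
where $c=b$ for penalty vectors and $c=aK^2+1$ for veto vectors.

The network consists of $N$ copies of $F$ and $N$ *testers*, where $N$ is a large power of $K$. Each tester draws a uniformly random test independently for each copy, and is joined to that subset of the copy. In a coalition meeting the copy in $Y$, the missed agents are exactly those at distance more than two from the tester.

For penalty vectors, call every $Y$ *admissible*. For veto vectors, call $Y$ admissible if any two of its vertices share a test or are within distance two in $F$. A coalition of finite welfare meets each copy in an admissible set. We will construct $F$ and $\mathcal U$ so that the following hold.

- In a No-instance, $g(Y)<0$ for all non-empty admissible $Y$.
- In a Yes-instance, some $Y$ has $g(Y)>0$, each of its vertices lies in a test, and any two of them share a test or are within distance two in $F[Y]$.

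These properties suffice. In a No-instance, let $C$ contain $j$ testers and meet $i$ copies in admissible sets. Then $\mathrm{SW}(C)\le aiK^2+2\Sigma$, where $\Sigma$ is a sum of $ij$ independent terms $g(Y,U)$. Each term has mean at most $-1/K$ and absolute value $K^{O(1)}$. Thus $\Sigma\le-ij/(2K)$ except with probability $\exp(-ij/K^{O(1)})$.

There are at most $(2^KN)^iN^j$ such coalitions. So whp all coalitions of positive welfare have $\min(i,j)\le K^{O(1)}\log N$. They span at most $iK^2+ijK\le|C|K^{O(1)}\log N$ edges, and hence $\mathrm{OPT}\le NK^{O(1)}\log N$.

In a Yes-instance, take all testers and all copies of $Y$. Whp any two testers are within distance two, and so are any two non-testers. Whp every non-tester is also adjacent to a tester, so the diameter is at most three. For veto vectors, $g(Y)>0$ means that nobody is missed, so the diameter is at most two. In both cases Hoeffding's inequality gives welfare at least $N^2/K$ whp.

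*Tests for penalty vectors.* Let $(H,k)$ be an instance of Vertex Cover on a cubic graph, large enough that $\kappa=b(|E(H)|-3)-3a$ is positive. Let $F$ be the complete bipartite graph between $V(H)$ and a set of $2\kappa k+1$ *roots*. The list $\mathcal U$ contains the set of roots once, and each edge of $H$ exactly $2a$ times.

If $Y$ consists of $r$ roots and a set $X\subseteq V(H)$ that leaves $j$ edges uncovered, then
$$g(Y)\le a\,(r-2\kappa|X|-2brj),$$
with equality when $r>0$. All roots together with a cover of size at most $k$ give the required set $Y$. If no such cover exists, the bound is negative for every non-empty $Y$.

*Tests for veto vectors.* Take a formula from Proposition 1(c) that has clauses of both signs. The graph $F$ has a vertex for each literal, a set $R$ of four roots, and a hub $o$ adjacent to the roots. Two *positive* roots are adjacent to all positive literals, and two *negative* roots are adjacent to all negative literals. The tests are:

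1. $R$;
2. $(R\setminus\{r\})\cup\{o\}$ for each root $r$;
3. the two roots of one sign together with all literals of the other sign, for both signs;
4. $(R\setminus\{r\})\cup Z$ for each clause $Z$ and each root $r$ of its sign;
5. $R\cup\{o,\ell,\ell'\}$ for all non-complementary literals $\ell,\ell'$.

Given a satisfying assignment, let $Y$ consist of $R$, $o$ and the true literals. No test misses a vertex of $Y$, and any two vertices of $Y$ share a test of type 5.

Conversely, let $Y$ be non-empty and admissible with $g(Y)\ge0$, so that nobody is missed. If $Y$ contains a literal, then test 1 forces a root. A root forces $o$ by type 2, and $o$ forces roots of both signs by type 3. By type 4, the set $Y$ then meets every clause. Complementary literals share no test and have distance four in $F$, so $Y$ contains no such pair. Hence the formula is satisfiable. ∎

The last reduction handles penalty vectors with many zeros.

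**Lemma 10.** *Every penalty vector with $z>p$ is $p/(18z)$-hard.*

*Proof.* Take $H$ from Proposition 1(a) with small $\eta$. Put $J=\lfloor z/p\rfloor$, $k=m^{J+4}$ and $N=mk$. Create a class of $k$ *terminals* for each vertex of $H$. Sample a graph $R$ on all terminals with edge probability $1/k$. Whp it is $(N,m,\log N)$-sparse. Then proceed as follows.

1. Join the ends of each edge of $R$ by a new path of length $p$.
2. Join any two terminals in equal or adjacent classes by a new path of length $z$.
3. Attach a pendant path of length $\lfloor z/2\rfloor$ to every vertex created so far. If $z$ is even, make the tips a clique. If $z$ is odd, join them to a new hub.
4. Replace each terminal by $W=N^2$ non-adjacent twins.

Connections through the tips have length at least $z+1$. Twins of distinct terminals are therefore within distance $p$ only if the terminals are adjacent in $R$. For distinct non-adjacent classes, they are within distance $z$ only if the terminals are within distance $J$ in $R$.

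We have $n=O(N^3)$, and only $O(NW^2)$ pairs involve an agent that is not a twin.

In a Yes-instance, take the twins in the classes of a maximum clique, the paths between them, their pendant paths, and the hub if there is one. This coalition has diameter at most $z+1$, and all its twins are within distance $z$. Its terminals whp span $\Omega(\omega^2k)$ edges of $R$. Its welfare is thus
$$\Omega(\omega^2kW^2)-O(NW^2)=\Omega(m^{1-2\eta}NW^2).$$

In a No-instance, let a coalition contain a fraction $x_t$ of the twins of each terminal $t$, and put $X=\sum_tx_t$. Integrate (2) over pairs of level sets $\{t:x_t>\theta\}$, with $\theta\in[0,1]$. This shows that the positive scores between twins total
$$O\big(W^2(X^2/k+X\log N)\big).\tag{10}$$

If $X\ge(\omega+2)k$, then more than $\omega$ classes have mass at least $k/m$, and two of them are non-adjacent. They contribute at least $W^2(k^2/m^2-O(km^J))=\Omega(W^2km^{J+2})$ negative pairs. All positive scores total only $O(W^2km^2)$, so the welfare is negative.

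Summing (10) over the remaining coalitions, and adding the pairs that involve other agents, gives $\mathrm{OPT}=O(m^\eta NW^2)$. The gap is $\Omega(m^{1-3\eta})$, while $n=O(m^{3J+15})=O(m^{18z/p})$. ∎

### 4.2 Algorithms for General Networks

We treat connected components separately, so assume that $G$ is connected and $n\ge2$.

**Lemma 11.** *The ratios in Theorem 5(2) are achievable in polynomial time.*

*Proof.* For $p=1$, take a maximal matching. If it has $\nu$ edges, then $|E|\le2\nu n$, so the ratio is at most $2n$.

Let $p\ge2$ and $r=\lfloor p/2\rfloor$. Cover $V$ greedily by balls of radius $r$ in $G$. In step $j$, choose a center $x_j$ whose ball contains the largest number $g_j$ of uncovered agents. Put $g(v)=g_j$ for the agents first covered in that step, and let $\Gamma=\sum_vg(v)=\sum_jg_j^2$. The sequence $g_j$ is non-increasing. Considering the first step with $g_j\le t$ shows that
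$$\text{each ball of radius $r$ contains at most $t$ agents with } g(v)\le t.\tag{11}$$

For each $j$, run a simultaneous breadth-first search to depth $r$ from $x_1,\dots,x_j$. Use its $j$ trees as coalitions and leave the other agents as singletons. The trees have diameter at most $p$ and contain at least $jg_j$ agents. By convexity, this outcome has welfare at least $jg_j^2-n$.

As one more candidate, partition a spanning tree into stars with at least two agents each, as in [5]. This has welfare at least $n$. Return the best candidate, and let $B$ be its welfare. Then $jg_j^2\le2B$ for all $j$, so
$$\Gamma\le2B(1+\ln n).$$

Put $c=2$ for even $p$ and $c=3$ for odd $p$, so that $p\le cr$. Let $T=n^{1/c}$. At most $2n\Gamma/T$ ordered pairs contain an agent with $g(v)>T$.

Every other pair within distance $p$ is joined by a sequence $v_0,\dots,v_c$ with consecutive distances at most $r$. Charge the pair to a member $v_i$ with the largest value $t=g(v_i)$. Given $i$ and $v_i$, choose the other members by moving outwards. By (11), each has at most $t$ choices, and each end has at most $\min(t,T)$. If $v_i$ is itself an end, then $t\le T$. Since $c\le3$, there are at most $tT^{c-1}$ sequences in every case. Therefore
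$$P_p(V)\le2n\Gamma/T+(c+1)T^{c-1}\Gamma=O(Bn^{1-1/c}\log n).$$
The claim follows from $\mathrm{OPT}\le s_1P_p(V)$. ∎

When there are many zeros, the ball-growing method of Awerbuch [3] does better.

**Lemma 12.** *Ratio $O(n^{6p/z})$ is achievable in polynomial time.*

*Proof.* If $z<4p$, use Lemma 11. Otherwise put $J=\lfloor z/(2p)\rfloor\ge z/(3p)$, and fix a shortest path for each pair counted by $P_p(V)$.

While some fixed path survives, choose an agent on it. Let $B_j$ be the ball of radius $jp$ around this agent in the remaining network, and let $w_j$ count the surviving paths inside $B_j$. Since $w_1\ge1$ and $w_{J+1}\le n^2$, some $j\le J$ has $w_{j+1}\le n^{2/J}w_j$. Make $B_j$ a coalition and delete it.

This coalition has diameter at most $z$, so its welfare is at least $w_j$. Every path destroyed by the deletion lies in $B_{j+1}$. When no path survives, the remaining agents become singletons. The total welfare is at least $n^{-2/J}P_p(V)$. ∎

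*Proof of Theorem 5.* Part 1 follows from Lemmas 6 and 7 for $p\ge2$, and from Lemmas 8 and 9 for $p=1$. Part 2 is Lemma 11.

The algorithm in part 3 is Lemma 12. The hardness in part 3 follows from part 1 if $z\le p+1$. If $z\ge p+2$, it follows from Lemma 7 for veto vectors and from Lemma 10 for penalty vectors. ∎

## 5 Conclusions and Future Research Directions

Unless NP = RP, every non-trivial scoring vector forces a polynomial loss of welfare on general networks. Some restriction of the network, such as those in [11], is therefore needed even for a constant-factor approximation. Our algorithms never put a pair with a negative score into one coalition, so their outcomes are also individually rational.

We have not determined the exact exponent for odd $p\ge5$ or for vectors with two or more zeros. It also remains to derandomize the reductions, which would weaken the assumption to P ≠ NP. Finally, the coalition of high welfare in Lemma 6 relies on brokers with negative utility. It is open whether the same thresholds hold for penalty vectors when the benchmark is the best individually rational outcome.
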